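# Lattice Quantized Matrix Multiplication with Small Lookup Tables: Vanishing Rate Loss for Typical High-Dimensional Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Ordentlich describe a point of a $d$-dimensional lattice by $M$ layers of rate $\log_2 q$, and decode inner products with $M^2$ queries to a lookup table (LUT) of size $q^{2d}$. Their codebook contains a Voronoi code whose nesting ratio falls short of $q^M$ by a fraction between $1/q$ and $1/(q-1)$. We show that for even $q$ this loss is exact, and we construct a different codebook that avoids it in high dimension. For all but an exponentially small fraction of lattices, the loss becomes $O(\log d/d)$, uniformly in $q\ge2$ and $M\ge2$. The number of queries is unchanged and the LUT grows by a factor of at most $(1+1/d)^2$, at the price of an encoder search over at most $q^d/d$ candidates. This follows from a comparison with spherical shaping that holds for every sufficiently flat high-dimensional lattice. For lattices with a cubic sublattice of small index, and $M-1$ dividing $d$, a second construction uses $3M-2$ queries to $M+1$ tables. For indecomposable lattices this count is optimal among exact decoders that add up entries indexed by pairs of layers.

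## I. Introduction

Nested lattice codes attain the optimal rate-distortion tradeoff for quantized multiplication of Gaussian matrices [2], and products of Voronoi codes [3] bring much of this gain to large language models [4]. When both matrices are quantized, the inner product of two $d$-dimensional codewords can be read from a table. At rate $R$ the table has $2^{2dR}$ entries, which rules out high rates.

Kaplan and Ordentlich [1] reduced the table to $q^{2d}$ entries, where $R=M\log_2q$. Let $\mathcal A_r$ be the Voronoi code of a lattice $L$ with nesting ratio $r$. Their codebook is $\mathcal C_{L,q,M}=\sum_{m=0}^{M-1}q^m\mathcal A_q$, and their main guarantee [1, Lemma 2] is

$$\mathcal A_{q^M(1-r_{q,M})}\subset\mathcal C_{L,q,M}\subset\mathcal A_{q^M(1+r_{q,M})},\qquad r_{q,M}=\frac{1-q^{1-M}}{q-1}.\tag{1}$$

The left inclusion is the one that limits overload, and it is weakest where the table is smallest. For $q=2$ it certifies one bit out of $M$. For every $M\ge2$ we have $r_{q,M}\ge1/q$, whatever the dimension.

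Our main result is that this tradeoff between table size and loss can be removed in high dimension. For a typical lattice we construct a codebook $\mathcal C$ of rate at most $R$ such that

$$\mathcal A_{q^M(1-O(\log d/d))}\subset\mathcal C,$$

where the implied constant depends on neither $q$ nor $M$ (Corollary 1). Decoding takes $M^2$ queries to one table with at most $(1+1/d)^2q^{2d}$ entries. Taking $q=2$ gives about $4^d$ entries, whereas (1) needs $d^{(2-o(1))d}$ entries to certify the same loss. The underlying Theorem 1 applies to any sufficiently flat lattice. It compares the codebook with a Euclidean ball, which is the best shaping region for a Gaussian source.

We then consider the number of queries. If $L$ has a cubic sublattice of small index and $M-1$ divides $d$, the $M^2$ queries can be replaced by $3M-2$ queries to $M+1$ tables, with an explicit guarantee on the ball that is covered (Theorem 2). Proposition 2 gives a matching lower bound for additive decoders on indecomposable lattices.

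Both codebooks come from random selection, and both encoders search over the top layer, which the encoder of [1] does not. The absolute constant in Theorem 1 is large, so that theorem gives nothing in the dimensions $d\le8$ used in practice. The second construction does apply in such dimensions, as we illustrate for $D_4$.

**Related Work:** The closest work is [1], from which we take the bottom-up digit expansion and the LUT decoder. Later work studies high-rate quantized matrix multiplication with Voronoi codes [5], and small tables for a particular $E_8$-based codebook with one-sided quantization [6]. We are not aware of an earlier improvement of (1).

Layered random codes attain the Gaussian rate-distortion function, through successive refinement [7], [8] or sparse regression codes [9]. Those constructions draw a separate codebook for each layer, and their output is not the nearest point of a given lattice. One can reuse a single codebook by iterating a covering of a ball by smaller balls [10], but the covering overhead is then paid $M$ times. Here the total overhead is bounded independently of $M$.

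Several of our tools are borrowed. Discrete Gaussian digits are used in lattice cryptography [11], and Lemma 2 is a convolution estimate of the kind found in [12]. Our flatness parameter is a per-dimension version of the flatness factor [13]. Lemma 3 is a soft-covering statement with doubly exponential concentration, as in [14]. Passing from a fractional cover to a cover at logarithmic cost is classical [10], [15]. Leaving the middle bits uncoded, as we do in Section III, is familiar from trellis shaping [16].

## II. Hierarchical Quantizers with an Overlapping Top Layer

Let $Q_L$ be the nearest neighbor quantizer of a lattice $L\subset\mathbb R^d$, with ties broken so that $Q_L(x+\lambda)=Q_L(x)+\lambda$ for $\lambda\in L$. Put $\mathcal V=Q_L^{-1}(0)$ and $\mathcal A_r=L\cap r\mathcal V$. We write $B(\rho)$ for the closed ball of radius $\rho$ about the origin, $\mu$ for the covering radius of $L$, and $r_{\rm eff}$ for the radius of a ball of volume $\det L$. Throughout, $q,M\ge2$ are integers, $N=q^d$ and $R=M\log_2q$.

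A codebook $\mathcal C\subset L$ *overloads* on $x$ if $Q_L(x)\notin\mathcal C$. If $L\cap B(\rho)\subset\mathcal C$, there is no overload on $B(\rho-\mu)$. Comparing volumes gives $\rho\le q^Mr_{\rm eff}+\mu$ whenever $|\mathcal C|\le2^{dR}$. The radius $q^Mr_{\rm eff}$ is therefore our benchmark.

A *digit set* is a set $\mathcal D\subset L$ with exactly one point in each coset of $qL$. An example is $\mathcal A_q$. A *digit step* applied to $g\in L$ outputs the $a\in\mathcal D$ congruent to $g$, and replaces $g$ by $(g-a)/q$. Let

$$\mathcal E_j=\sum_{m=0}^{j-1}q^m\mathcal D,\qquad \mathcal E_0=\{0\}.$$

By induction on $j$, every $\lambda\in L$ has a unique expansion

$$\lambda=\sum_{m=0}^{j-1}q^ma_m+q^jg,\qquad a_m\in\mathcal D,\quad g\in L,\tag{2}$$

and $j$ digit steps compute it. In particular $|\mathcal E_j|=N^j$.

We first observe that a better analysis of $\mathcal C_{L,q,M}$ cannot improve the left inclusion in (1).

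**Proposition 1.** Let $q$ be even. For every lattice $L$ there is a shortest nonzero vector $b$ such that the lattice point $q^M(1-r_{q,M})b/2$ is not in $\mathcal C_{L,q,M}$. Hence $\mathcal A_r\not\subset\mathcal C_{L,q,M}$ for every $r>q^M(1-r_{q,M})$.

**Proof.** The lattice points nearest to $b/2$ are $0$ and $b$. Replacing $b$ by $-b$ if needed, assume $Q_L(b/2)=b$, so that $Q_L(-b/2)=0$. Then $a=-qb/2$ is in $\mathcal A_q$ and $-a$ is not. By the uniqueness of (2), the point

$$\lambda=\sum_{m=0}^{M-2}q^ma+q^{M-1}(-a)=q^M(1-r_{q,M})\,b/2$$

is not in $\mathcal C_{L,q,M}$. For $r>q^M(1-r_{q,M})$ we have $\|\lambda/r\|<\|b\|/2$, so $\lambda\in\mathcal A_r$. ∎

### A. Proposed Quantizer

We make two changes to the codebook of [1]. The digits are no longer the shortest points of their cosets, and the top layer is no longer confined to $q^{M-1}L$. Given a digit set $\mathcal D$, a set $\mathcal T\subset L$ with $|\mathcal T|\le N$, and an integer $2\le K\le M$, let

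$$\mathcal C=q^{M-K}\mathcal T+\mathcal E_{M-1}.\tag{3}$$

The rate is at most $R$. The translates of $\mathcal E_{M-1}$ in (3) may overlap, and this freedom will allow their union to fill a ball.

**Algorithm 1** (Encoder)

1. Set $g\gets Q_L(x)$.
2. Apply $M-K$ digit steps to $g$, obtaining $a_0,\dots,a_{M-K-1}$.
3. For each $t\in\mathcal T$, apply $K-1$ digit steps to a copy of $g-t$, obtaining $a_{M-K},\dots,a_{M-2}$. If the remaining vector is $0$, return the indices of $t,a_0,\dots,a_{M-2}$.
4. If no $t$ succeeds, declare overload.

The reconstruction is $\hat x=q^{M-K}t+\sum_{m=0}^{M-2}q^ma_m$.

**Lemma 1.** Algorithm 1 declares overload if and only if $Q_L(x)\notin\mathcal C$. Otherwise $\hat x=Q_L(x)$.

**Proof.** We have $\mathcal C=\mathcal E_{M-K}+q^{M-K}(\mathcal T+\mathcal E_{K-1})$. By (2), $Q_L(x)\in\mathcal C$ if and only if the vector $g$ left after step 2 lies in $\mathcal T+\mathcal E_{K-1}$. By (2) again, step 3 tests exactly this. Substituting the two expansions gives $\hat x=Q_L(x)$. ∎

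The granular error is thus the same as that of a Voronoi code. The encoder makes one call to $Q_L$ and at most $M+K|\mathcal T|$ digit steps.

### B. Bounds

In the rest of Section II we normalize $\det L=1$. Let $\phi_v$ be the density of $\mathcal N(0,vI_d)$, and define

$$f_v(z)=\sum_{\lambda\in L}\phi_v(z+\lambda),\qquad \varepsilon_L(v)=\frac1d\ln\frac{\max f_v}{\min f_v}.$$

The function $f_v$ has mean $1$ over a fundamental cell, and for $v'>v$ the function $f_{v'}$ is an average of its translates. Hence

$$\min f_v\le f_{v'}\le\max f_v\le e^{d\varepsilon_L(v)}\qquad(v'\ge v),\tag{4}$$

and $\varepsilon_L$ is nonincreasing. Poisson summation over the dual lattice $L^*$ gives

$$|f_v(z)-1|\le\sum_{w\in L^*\setminus\{0\}}e^{-2\pi^2v\|w\|^2}.\tag{5}$$

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $L\subset\mathbb R^d$ have determinant $1$, let $q\ge2$, and put

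$$\varepsilon=\varepsilon_L(q^2/24),\qquad \Delta=\frac{\ln(2d\log_2q)}{d}+\varepsilon\ln\Big(2+\frac1\varepsilon\Big).$$

If $C\Delta<1$, then for every $M\ge2$ there is a codebook (3), with $|\mathcal T|\le q^d/d$ and $K\le3+\log_2d$, such that

$$L\cap B\big((1-C\Delta)\,q^Mr_{\rm eff}\big)\subset\mathcal C.$$

The proof is in Section II-C. We first derive the counterpart of (1).

**Corollary 1.** There are absolute constants $c,C'>0$ such that, for all large $d$, a lattice drawn from the Haar–Siegel measure has the following property with probability at least $1-e^{-cd}$. For all $q,M\ge2$ there is a codebook $\mathcal C\subset L$ of rate at most $M\log_2q$ with

$$\mathcal A_{q^M(1-C'\ln d/d)}\subset\mathcal C,$$

whose inner products are decoded by $M^2$ queries to one LUT with at most $(1+1/d)^2q^{2d}$ entries.

**Proof.** Siegel's formula [17] states that $\mathbb E\sum_{w\in L\setminus\{0\}}F(w)=\int F$ for integrable $F\ge0$. The measure is invariant under $L\mapsto L^*$. So for $v=1/6$ the right side of (5) has expectation $(3/\pi)^{d/2}$. By Markov's inequality it is at most $(3/\pi)^{d/4}$, except with probability at most $(3/\pi)^{d/4}$. Since $q^2/24\ge1/6$, we then have $\varepsilon=e^{-\Omega(d)}$ for all $q\ge2$ at once.

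By [18, Corollary 1.4], the covering density $(\mu/r_{\rm eff})^d$ is $O(d^3)$ except with exponentially small probability. Thus $\mu=r_{\rm eff}(1+O(\ln d/d))$.

For $q\le d$ we have $\Delta=O(\ln d/d)$. The inclusion follows from Theorem 1 and $\mathcal A_r\subset B(r\mu)$, and the decoder is (13) below. For $q>d$ we have $r_{q,M}\le1/d$, and the codebook of [1] suffices by (1). ∎

For a lattice whose Voronoi region is not nearly round, the comparison with a ball is more informative.

**Corollary 2.** Under the assumptions of Theorem 1, suppose that $r=(1-C\Delta)q^M-\mu/r_{\rm eff}$ is positive. For $X\sim\mathcal N(0,\sigma^2I_d)$ and any $\sigma>0$, the overload probability of $\mathcal C$ is at most that of every codebook in $L$ with at most $r^d$ points.

**Proof.** The codebook $\mathcal C$ does not overload on $B(r\,r_{\rm eff})$, which has volume $r^d$. The no-overload region of the competing codebook has volume at most $r^d$. Among sets of a given volume, the centered ball has the largest Gaussian measure. ∎

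**Product lattices:** If $L$ is a Cartesian power of a fixed lattice $L_0$, then $\varepsilon_L=\varepsilon_{L_0}$. By (5), the second term of $\Delta$ is then $O(e^{-c_0q^2})$, with constants depending only on $L_0$. The loss in (1) decays only as $1/q$.

**The order of the loss:** For $q\le d$ and $r=q^M(1-C'\ln d/d)$, the proof of Corollary 1 shows that balls of radius $\mu$ about the codewords cover $B((r-1)\mu)$. As $M\to\infty$, this covering has density at most $d^{O(1)}$. Every covering of $\mathbb R^d$ by equal balls has density $\Omega(d)$ [19]. For worst-case error at high rate, a total excess rate of order $\log d/d$ is therefore unavoidable even without a constraint on the LUT. We do not claim such a lower bound for the shaping loss alone.

### C. Proof of Theorem 1

We draw the digits so that averaging over a layer acts like a Gaussian convolution. A Gaussian translate of $\mathcal E_{K-1}$ then contains any given lattice point of the ball with nearly the largest possible probability. Only the top $K$ layers need this analysis, which is why the loss does not grow with $M$.

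**Parameters:** Taking $C$ large, we may assume that $\varepsilon+1/d<1$ and that $d$ exceeds any given absolute constant. Set

$$K=\min\Big\{M,\ 2+\Big\lceil\log_q\frac1{\varepsilon+1/d}\Big\rceil\Big\},\qquad \xi=K\varepsilon+\frac1d\ln\big(2^{K+2}dK\ln N\big).$$

Since $K\le3+\log_2\min\{d,1/\varepsilon\}$, we have $\xi=O(\Delta)$. We may therefore also assume $\varepsilon\le\xi\le10^{-6}$. Let

$$v=\frac{q^2}{24},\qquad S=\frac{q^{2K}e^{-2\xi}}{2\pi e},\qquad w_m=q^{2m+2}v,\qquad S_m=S-\sum_{i=m}^{K-2}w_i\quad(0\le m\le K-1).$$

Thus $S_{m+1}=S_m+w_m$ and $S_{K-1}=S$. Put $\theta=2\pi e^{1+2\xi}/24\le0.712$. For $0\le j\le K-2$ we have $w_{K-2-j}=\theta Sq^{-2j}\le\theta S4^{-j}$, and so

$$\frac{S_{K-2-j}}S\ge1-\frac{4\theta}3+\frac\theta3\,4^{-j}\ge\max\Big\{\frac1{20},\ (1-\theta)4^{-j}\Big\}.$$

Consequently

$$S_0\ge S/20,\qquad w_m\le\tfrac52S_m\quad(0\le m\le K-2),\qquad S_0\ge\tfrac25w_0\ge v.\tag{6}$$

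Each point of $B(\sqrt{\tau dS})$ has $\phi_S\ge(2\pi S)^{-d/2}e^{-\tau d/2}$, and $f_S(0)\le e^{d\varepsilon}\le e^{d\xi}$ by (4). Hence, for $\tau>0$,

$$|L\cap B(\sqrt{\tau dS})|\le N^Ke^{(\tau-1)d/2}.\tag{7}$$

**Random digits:** Independently for each coset $c\in L/qL$, draw $a_c\in c$ with probability proportional to $\phi_{q^2v}(a_c)$. Let $\mathcal D=\{a_c\}$. The same set is used in every layer.

**Lemma 2.** For $0\le m\le K-2$, $u\ge w_m/3$ and $y\in\mathbb R^d$,

$$e^{-d\varepsilon}\phi_{u+w_m}(y)\le\mathbb E\,\frac1N\sum_{a\in\mathcal D}\phi_u(y-q^ma)\le e^{d\varepsilon}\phi_{u+w_m}(y).$$

**Proof.** For $a\in L$ we have $\Pr(a\in\mathcal D)=N\phi_{q^2v}(a)/f_v(a/q)$. Completing the square gives

$$\phi_{q^2v}(a)\,\phi_u(y-q^ma)=\phi_{u+w_m}(y)\,\phi_{v'}(a-z),$$

where $z$ does not depend on $a$, and $v'=q^2vu/(u+w_m)\ge v$. The expectation therefore equals

$$\phi_{u+w_m}(y)\sum_{a\in L}\frac{\phi_{v'}(a-z)}{f_v(a/q)}.$$

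The sum lies between $f_{v'}(-z)/\max f_v$ and $f_{v'}(-z)/\min f_v$. Now apply (4). ∎

A finite digit set cannot reproduce the far tails of a Gaussian. We cut them off by subtracting a slightly wider Gaussian, which keeps the convolutions explicit. Let $\eta=1/50$ and $\beta=\frac12e^{-d\varepsilon}$. For $0\le m\le K-1$ define

$$\delta_m=\tfrac12\big(2e^{2d\varepsilon}\big)^{-(K-1-m)},\qquad h_m=\phi_{S_m}-\delta_m\phi_{S_m+\eta S_0},\qquad h_m^+=\max\{h_m,0\}.$$

Note that $\ln(1/\delta_m)\le2d\xi$. By (6), the number $\alpha=\eta S_0/S_m$ lies in $[10^{-3},\eta]$. Taking logarithms, $h_m(y)>0$ implies

$$\frac{\|y\|^2}{dS_m}\le\frac{1+\alpha}{\alpha}\big(\ln(1+\alpha)+4\xi\big)\le(1+\alpha)\Big(1+\frac{4\xi}\alpha\Big)\le(1+\eta)^2.\tag{8}$$

**Lemma 3.** There is a digit set $\mathcal D\subset B(q^3\sqrt d)$ such that, for all $0\le m\le K-2$ and all $y\in L$,

$$\frac1N\sum_{a\in\mathcal D}h_m^+(y-q^ma)\ge\beta\,h_{m+1}^+(y).\tag{9}$$

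**Proof.** Fix $m$ and $y$. We may assume $h_{m+1}(y)>0$. Write $u=S_m$, $U=S_{m+1}$ and $p=w_m/U\le1$, and consider the independent nonnegative variables

$$X_c=\frac{e^{d\varepsilon}\,h_m^+(y-q^ma_c)}{N\phi_U(y)}.$$

Use $h_m^+\ge h_m$, and apply Lemma 2 to both terms of $h_m$. Since $\delta_{m+1}=2e^{2d\varepsilon}\delta_m$,

$$\sum_c\mathbb EX_c\ge1-\frac{e^{2d\varepsilon}\delta_m\phi_{U+\eta S_0}(y)}{\phi_U(y)}=\frac12+\frac{h_{m+1}(y)}{2\phi_U(y)}.$$

So (9) holds unless

$$\sum_cX_c<\sum_c\mathbb EX_c-\tfrac12.\tag{10}$$

To bound the probability of (10), we estimate a moment of order $1+\eta$. We have $h_m^+\le\phi_u$ and

$$\phi_u^{1+\eta}=(2\pi u)^{-d\eta/2}(1+\eta)^{-d/2}\phi_{u/(1+\eta)}.$$

By (6), $u/(1+\eta)\ge w_m/3$, so Lemma 2 applies with this variance. Since $u/(1+\eta)+w_m=U(1+\eta p)/(1+\eta)$, it gives

$$\sum_c\mathbb EX_c^{1+\eta}\le\frac{e^{(2+\eta)d\varepsilon}}{N^\eta}\Big(\frac Uu\Big)^{d\eta/2}(1+\eta p)^{-d/2}\exp\Big(\frac{\|y\|^2}{2U}\cdot\frac{(1+\eta)\eta p}{1+\eta p}\Big).$$

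By (8) and $\ln(1+\eta p)\ge\eta p/(1+\eta p)$, the product of the last two factors is at most $\exp\big(\frac{d\eta}2((1+\eta)^3-1)\big)$. Also $U/u\le3.5$ by (6), and

$$(1+\eta)^3-1+\frac{2(2+\eta)}\eta\,\varepsilon\le0.062.$$

Since $3.5e^{0.062}<3.75<4^{24/25}\le q^{48/25}$, we obtain

$$\sum_c\mathbb EX_c^{1+\eta}\le N^{-\eta}\,3.75^{d\eta/2}\le N^{-\eta/25}.$$

The inequality $e^{-x}\le1-x+x^{1+\eta}$ holds for all $x\ge0$. By independence, for $s>0$,

$$\mathbb E\exp\Big(-s\sum_cX_c\Big)\le\exp\Big(-s\sum_c\mathbb EX_c+s^{1+\eta}N^{-\eta/25}\Big).$$

By Markov's inequality, (10) has probability at most $\exp(-s/2+s^{1+\eta}N^{-\eta/25})$. For $s=4^{-50}N^{1/25}$ this equals $\exp(-4^{-51}N^{1/25})$.

By (7) and (8), at most $KN^{K+1}=\exp(O(\ln^2N))$ pairs $(m,y)$ have $h_{m+1}(y)>0$. Since $N\ge2^d$ and $d$ is large, a union bound shows that (9) holds for all of them with probability greater than $1/2$.

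Finally, $4q^2v=q^4/6$, so (4) gives

$$\mathbb E\sum_{a\in\mathcal D}e^{6\|a\|^2/q^4}=N2^{d/2}\sum_{a\in L}\frac{\phi_{2q^2v}(a)}{f_v(a/q)}\le N2^{d/2}e^{d\varepsilon}.$$

The probability that some digit has norm greater than $q^3\sqrt d$ is thus at most $N2^{d/2}e^{d\varepsilon-6q^2d}<1/2$. ∎

**The top layer:** Fix $\mathcal D$ as in Lemma 3, and let

$$G_m(y)=N^{-m}\sum_{z\in\mathcal E_m}\phi_{S_0}(y-z).$$

Then $G_0\ge h_0^+$. By the uniqueness of (2), $G_{m+1}(y)=\frac1N\sum_{a\in\mathcal D}G_m(y-q^ma)$. Induction with (9) gives $G_m\ge\beta^mh_m^+$ on $L$.

Let $g\in L\cap B(\sqrt{dS})$. The function $s\mapsto\phi_s(g)$ is nonincreasing for $s\ge S$, and $\delta_{K-1}=1/2$. Therefore

$$h_{K-1}(g)\ge\tfrac12\phi_S(g)\ge\tfrac12(2\pi eS)^{-d/2}=\tfrac12e^{d\xi}N^{-K}.$$

Draw $t\in L$ with probability $\phi_{S_0}(t)/f_{S_0}(0)$. By (4) and (6), $f_{S_0}(0)\le e^{d\varepsilon}$, so

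$$\Pr(g\in t+\mathcal E_{K-1})=\frac{N^{K-1}G_{K-1}(g)}{f_{S_0}(0)}\ge\frac{\beta^Ke^{d\xi}}N=\frac{4dK\ln N}N.\tag{11}$$

Let $\mathcal T$ consist of $\lfloor N/d\rfloor\ge N/(2d)$ independent draws. By (11), each $g$ is missed with probability at most $N^{-2K}$. By (7) there are at most $N^K$ such points. Hence some choice of $\mathcal T$ satisfies

$$L\cap B(\sqrt{dS})\subset\mathcal T+\mathcal E_{K-1}.\tag{12}$$

**The remaining layers:** Suppose $j=M-K>0$, so that $q^{2-K}\le\varepsilon+1/d$. Write $\lambda\in L$ as $z+q^jg$ with $z\in\mathcal E_j$ and $g\in L$. Then

$$\|z\|\le q^3\sqrt d\,\frac{q^j}{q-1}\le2q^{j+2}\sqrt d.$$

By (12), $\lambda\in\mathcal C$ whenever $\|\lambda\|\le q^j(\sqrt{dS}-2q^2\sqrt d)$. Since $2\sqrt{2\pi e}<9$, the codebook contains all lattice points of norm at most

$$q^M\sqrt{\frac d{2\pi e}}\,\Big(e^{-\xi}-9\big(\varepsilon+\tfrac1d\big)\Big).$$

If $M=K$, the same conclusion follows directly from (12). Stirling's formula gives $r_{\rm eff}=\sqrt{d/(2\pi e)}\,(1+O(\ln d/d))$, and both $\xi$ and $\varepsilon+1/d$ are $O(\Delta)$. This proves Theorem 1. ∎

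## III. Fast Inner-Product Computation

A codeword of (3) has the form $\sum_{i=0}^{M-1}\omega_ia_i$ with $a_i\in\mathcal D\cup\mathcal T$, where $\omega_i=q^i$ for $i\le M-2$ and $\omega_{M-1}=q^{M-K}$. As in [1],

$$\hat x^\top\hat y=\sum_{i,j=0}^{M-1}\omega_i\omega_j\;a_i(x)^\top a_j(y).\tag{13}$$

This takes $M^2$ queries to the table of inner products on $\mathcal D\cup\mathcal T$. For the codebook of Theorem 1, that table has at most $(1+1/d)^2q^{2d}$ entries.

**Linearly many queries:** A pair of mutually orthogonal layers needs no query. To make most pairs orthogonal, suppose that, after scaling and rotation, $L$ contains $\mathbb Z^d$ with index $J$. This holds for $D_4$ with $J=2$, for $E_8$ with $J=16$, and for any Construction A lattice with $J$ equal to the size of its code. Put $\ell=q^{M-1}$. For $\mathcal T\subset\mathbb Z^d$ with $|\mathcal T|\le N/J$, define

$$\mathcal F=\mathcal T+\big(L\cap[-\tfrac12,\tfrac12)^d\big),\qquad\mathcal C'=\mathcal F+\{0,\dots,\ell-1\}^d.\tag{14}$$

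Since $|\mathcal F|\le N$, the rate is at most $R$. The encoder writes $Q_L(x)$ as an integer vector $z$ plus a point of $L\cap[-\frac12,\frac12)^d$, and searches for $t\in\mathcal T$ with $z-t\in\{0,\dots,\ell-1\}^d$.

Let $n$ divide $d$, and split the coordinates into $n$ equal blocks. Store a codeword as $f+\sum_{k=1}^nu_k$, where $f\in\mathcal F$ and $u_k$ is supported on block $k$. Then

$$\hat x^\top\hat y=f^\top f'+\sum_{k=1}^n\big(f^\top u_k'+u_k^\top f'+u_k^\top u_k'\big).$$

This takes $3n+1$ queries, addressed directly by the stored indices. The tables have at most $N^2+nN\ell^{d/n}+\ell^{2d/n}$ entries in total. Two choices of $n$ are useful, whenever they divide $d$:

- For $n=M-1$, there are $M$ layers of at most $N$ points each. Decoding takes $3M-2$ queries to $M+1$ tables of size at most $N^2$.
- For $n=2(M-1)$, decoding takes $6M-5$ queries, and the total table size is at most $(1+2M/\sqrt N)N^2$.

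It remains to cover a ball economically by cubes. The required fractional cover is a product of one-dimensional ones.

**Lemma 4.** Let $\varphi$ be the density of $\mathcal N(0,S)$ for some $S>0$, and let $\vartheta=\sum_{j\in\mathbb Z}e^{-2\pi^2Sj^2/\ell^2}$. There is a probability distribution $\nu$ on $\mathbb Z$ such that

$$\nu(\{k-\ell+1,\dots,k\})\ge\frac\ell\vartheta\,\varphi(k)\qquad\text{for all }k\in\mathbb Z.$$

**Proof.** Put $\Psi=\vartheta/\ell$ and

$$F_-(k)=\sum_{j\ge0}\varphi(k-j\ell),\qquad F_+(k)=\Psi-\sum_{j\ge1}\varphi(k+j\ell).$$

Poisson summation gives $\sum_{j\in\mathbb Z}\varphi(k+j\ell)\le\Psi$, so $F_-\le F_+$. The function $F_-$ is nondecreasing on $k\le0$, and $F_+$ is nondecreasing on $k\ge0$. Let $F=F_-$ on $k<0$ and $F=F_+$ on $k\ge0$. Then $F$ is nondecreasing with limits $0$ and $\Psi$, so $F/\Psi$ is the distribution function of some $\nu$.

Both functions satisfy $F_\pm(k)-F_\pm(k-\ell)=\varphi(k)$. Together with $F_-\le F_+$, this gives $F(k)-F(k-\ell)\ge\varphi(k)$ for every $k$. ∎

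**Theorem 2.** Let $d\ge2$, let $L$ contain $\mathbb Z^d$ with index $J$, and suppose that $\gamma=q(JdR)^{-1/d}\ge2$. Then some codebook (14) contains $L\cap B(\rho)$, where

$$\rho=\sqrt d\,\Big(\frac{(1-3e^{-\gamma^2})\,\gamma\,q^{M-1}}{\sqrt{2\pi e}}-\frac12\Big).$$

In particular, with an absolute implied constant,

$$\frac\rho{q^Mr_{\rm eff}}\ge1-3e^{-\gamma^2}-\frac{2.1}{\gamma\,q^{M-1}}-O\Big(\frac{\ln(dR)}d\Big).$$

**Proof.** Let $s=(1-3e^{-\gamma^2})\gamma$, and define $S$ by $2\pi eS=(s\ell)^2$. Since $\gamma\ge2$, we have $s\ge0.94\gamma$, and so $2\pi^2S/\ell^2=\pi s^2/e\ge\gamma^2$. It follows that $\vartheta\le1+3e^{-\gamma^2}$ and $s\vartheta\le\gamma$.

Draw $t$ with independent coordinates from the distribution $\nu$ of Lemma 4. For $z\in\mathbb Z^d\cap B(\sqrt{dS})$,

$$\Pr\big(z\in t+\{0,\dots,\ell-1\}^d\big)\ge(\ell/\vartheta)^d\phi_S(z)\ge(s\vartheta)^{-d}\ge\gamma^{-d}=\frac{JdR}N.$$

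Each cube has $\ell^d$ integer points. Summing this bound over $z$ therefore shows that there are at most $(\ell\gamma)^d\le2^{dR}$ such points $z$.

After $\lfloor N/J\rfloor$ independent draws, each $z$ is uncovered with probability at most $e^{1-dR}$. Since $dR\ge4$, we have $2^{dR}e^{1-dR}<1$, so some choice of $\mathcal T$ covers them all.

Every $\lambda\in L$ is the sum of a point of $L\cap[-\frac12,\frac12)^d$ and an integer vector of norm at most $\|\lambda\|+\sqrt d/2$. Hence $\mathcal C'$ contains all lattice points of norm at most $\sqrt{dS}-\sqrt d/2=\rho$. The last claim follows from $r_{\rm eff}=J^{-1/d}\sqrt{d/(2\pi e)}\,(1+O(\ln d/d))$ and $\sqrt{2\pi e}/2<2.1$. ∎

**A lower bound on the number of queries:** Call $L$ *indecomposable* if it is not the orthogonal sum of two nonzero sublattices. The lattices $D_4$ and $E_8$ are examples.

**Proposition 2.** Let $L$ be indecomposable, and let $\mathcal D_1,\dots,\mathcal D_k\subset L$ satisfy $2\le|\mathcal D_i|\le N$. Suppose that $\sum_i\mathcal D_i$ has more than $N^{M-1}$ points and that its differences generate $L$. If there are tables $T_{ij}$, $(i,j)\in E$, such that

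$$\Big(\sum_ia_i\Big)^\top\Big(\sum_jb_j\Big)=\sum_{(i,j)\in E}T_{ij}(a_i,b_j)\qquad\text{for all }a_i,b_i\in\mathcal D_i,$$

then $|E|\ge3M-2$.

**Proof.** The size assumption gives $k\ge M$. Let $L_i\ne\{0\}$ be the group generated by $\mathcal D_i-\mathcal D_i$, so that $L=\sum_iL_i$. Suppose $(i,j)\notin E$. Taking a difference of the identity in $a_i$ and then in $b_j$ gives $(a_i-a_i')^\top(b_j-b_j')=0$. Thus $L_i\perp L_j$.

It follows that $E$ contains every pair $(i,i)$, and contains both $(i,j)$ and $(j,i)$ whenever $L_i\not\perp L_j$. The graph of non-orthogonal pairs is connected, because $L$ is indecomposable. It therefore has at least $k-1$ edges, and $|E|\ge k+2(k-1)\ge3M-2$. ∎

For indecomposable $L$ with $d\ge2$ we have $J\ge2$. With $n=M-1$ and nonempty $\mathcal T$, the codebook (14) has at least $JN^{M-1}$ points and its differences generate $L$. It therefore satisfies the hypotheses of Proposition 2 and attains the bound.

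**A low-dimensional example:** For small $d$, the set $\mathcal T$ can be chosen by hand. Take $q=4$, $M=3$ and $L=\mathbb Z^4\cup(\mathbb Z^4+\frac12\mathbf 1)$, a copy of $D_4$ with minimum distance $1$. These parameters are among those simulated in [1]. By Proposition 1, $\mathcal C_{L,4,3}$ misses a lattice point of norm $22$.

In (14), choose $\mathcal T$ so that $\mathcal C'$ consists of the lattice points in the $89$ cubes

$$16k+(-8,8]^4,\qquad k\in\{-1,0,1\}^4\cup\{\pm2e_1,\dots,\pm2e_4\}.$$

Then $|\mathcal F|=178\le256$. Every other cube of this grid is at distance at least $16\sqrt{5/2}>25$ from the origin, so $\mathcal C'$ contains all lattice points of norm at most $25$. Decoding takes $7$ queries instead of $9$, with tables about $2.9$ times as large in total. This comparison concerns the largest ball covered, and we make no claim about average distortion in this example.
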